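# Gradient Descent with Plausible Deniability: Learning Rates Alone Can Emulate Any Learning Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rass et al. showed that the owner of a model can deny her training data by crafting an error metric under which random decoy data make the model locally optimal. We ask what remains possible when the loss is standard, the optimizer is plain gradient descent, and the auditor repeats the training from random initializations that he draws himself. Only the learning rates are then free, and we determine exactly what they can do. For analytic objectives satisfying a generic non-degeneracy condition, a measurable map from initial to final weights is a limit in probability of gradient descent runs with predetermined positive rates *if and only if* it commutes with the affine symmetries of the gradient field. One schedule can serve finitely many data sets at once. We verify the condition, and the absence of symmetries, on almost every data set for ridge logistic regression and for analytic neural networks with randomly perturbed weight decay. Gradient descent on random decoy data can therefore imitate any training procedure on any other data, seed by seed.

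## 1 Introduction

Suppose that Alice has released a machine learning (ML) model, and Bob accuses her of having trained it on a particular data set. Rass, König, Wachter, Egger and Hobisch [1] give her a way to answer. She draws decoy data at random and constructs a norm under which her model is a locally optimal fit to the decoy.

Bob has two replies. He can insist on a standard loss and a documented algorithm, which is the countermeasure recommended in [1]. He can also repeat the alleged training from initial weights that he draws himself. A local optimum gives no assurance that his runs will end near Alice's model.

Let Bob do both. The loss is fixed, the algorithm is full-batch gradient descent, and the initialization is out of Alice's hands. Besides the decoy, she supplies only a list of learning rates. She never chooses a direction of motion, and her list cannot react to the run in progress.

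We show that this is enough. Alice can send nearly all of Bob's runs arbitrarily close to her model. She can also prescribe a different outcome for each initialization, and for each of finitely many data sets. The only restriction is that gradient descent respects the symmetries of its objective. Our main theorem thus identifies the closure of the set of all maps that gradient descent computes on a fixed generic objective.

Section 3 treats a single known initialization, which is the easy case. Section 4 states the main theorem and applies it to standard models. Section 5 shows the mechanism on a small example, Section 6 discusses related work, and Section 7 covers limitations and countermeasures. The proofs are in the Appendix.

### 1.1 Problem Setting

A model has a parameter vector $p\in\mathbb R^d$, where $d\ge2$ throughout. A data set $T$ and a loss define an *objective* $L_T:\mathbb R^d\to\mathbb R$. We call the initial parameter vector the *seed*. A *seed distribution* is any probability measure on $\mathbb R^d$ with a density. "Almost every" refers to Lebesgue measure, and all arithmetic is exact.

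For fixed data, a *learning rule* is any measurable map $\Phi:\mathbb R^d\to\mathbb R^d$ from seeds to final parameters. It may be constant, or it may describe a run of a different optimizer on different data. Which learning rules can gradient descent on $L_T$ imitate?

### 1.2 Some Applications

**Audits by replication.** Successful replication with fresh seeds does not show that a model came from the declared data, if the audited party supplies unrestricted learning rates.

**Implicit bias.** On a generic objective, gradient descent has no preference among outputs that holds for all schedules. Its output distribution can approximate any prescribed law.

**Non-convex optimization.** On a generic objective, some predetermined schedule brings 99% of the seeds close to the global minimizer, however small its basin of attraction is.

## 2 Definitions

### 2.1 Training by Gradient Descent

Put $G^L_\eta(p)=p-\eta\nabla L(p)$. A *schedule* is a finite list $\sigma=(\eta_1,\dots,\eta_t)$ of positive numbers. It defines the map
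$$F^L_\sigma=G^L_{\eta_t}\circ\dots\circ G^L_{\eta_1}.$$

**Definition 1 (Emulation).** Learning rules $\Phi_1,\dots,\Phi_N$ are *emulable* on objectives $L_1,\dots,L_N$ if, for every seed distribution $\mu$ and every $\varepsilon>0$, there is one schedule $\sigma$ such that
$$\mu\{p:\ |F_\sigma^{L_i}(p)-\Phi_i(p)|>\varepsilon\}<\varepsilon\qquad\text{for all }i.$$

The schedule depends neither on the seed nor on $i$.

### 2.2 Regular Objectives and Their Symmetries

**Definition 2 (Symmetry).** A *symmetry* from $L$ to $L'$ is an invertible affine map $h$, with linear part $A$, such that $\nabla L'(h(p))=A\nabla L(p)$ for all $p$. An objective is *rigid* if the identity is its only symmetry to itself.

A permutation of neurons that preserves the objective is an example. Every symmetry satisfies
$$F^{L'}_\sigma\circ h=h\circ F^L_\sigma\qquad\text{for every schedule }\sigma.\tag{1}$$

**Definition 3 (Regularity).** An objective is *regular* if the following hold.

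- **(R0)** It is real-analytic, its sublevel sets are compact, and its Hessian is invertible at every critical point.
- **(R1)** At every local minimum $m$, the Hessian has $d$ distinct eigenvalues.
- **(R2)** At every local minimum $m$, the unit eigenvectors satisfy $D^3L(m)[u_i,u_j,u_j]\ne0$ for all $i\neq j$.

Intuitively, (R2) says that moving along one principal axis changes the curvature along every other one. Convexity is not assumed.

### 2.3 Plausible and Reproducible Deniability

In [1], training data are *plausibly deniable* if another data set, drawn from a distribution specified beforehand, yields the same model under some configuration of the training algorithm. Here the configuration is just the schedule. To account for Bob's own runs, we add a second notion.

**Definition 4 (Reproducible Deniability).** Let $\Phi$ describe Alice's actual training on her actual data. It is *reproducibly deniable* by a decoy $T'$ if $\Phi$ is emulable on $L_{T'}$.

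**Example 1.** Alice trained a classifier $p^*$ on patient records, and presents random inputs with coin-flip labels as her decoy. Emulating $\Phi\equiv p^*$ makes Bob's runs return approximately $p^*$. If Bob expects variation between seeds, she emulates her actual training procedure instead. He then sees the same variation that the patient records would have produced.

## 3 Deniability from a Single Seed

If Alice knows the seed, she has only $d$ equations to satisfy, and she can satisfy them exactly.

**Theorem 1.** *Let $L$ satisfy (R0) and (R1). For almost every seed $p_0$, and for every $p^*\in\mathbb R^d$, there is a schedule with $F^L_\sigma(p_0)=p^*$. If $L$ is quadratic, $d+1$ steps suffice.*

The proof is in Appendix B.1. This result says nothing about other seeds. For a quadratic objective every $F_\sigma^L$ is affine and fixes the minimizer, so no other constant is emulable. Reproducible deniability needs a nonlinear mechanism.

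## 4 Reproducible Deniability

### 4.1 The Main Result

Near a minimum, a schedule acts to first order as a diagonal matrix, and every diagonal matrix occurs. Two steps with different rates commute to first order but not to second order. We repeat this small discrepancy many times and isolate one of its terms by diagonal rescaling. This gives the shears $x_i\mapsto x_i+tx_j^2$, which in turn generate shears by arbitrary continuous functions vanishing at zero.

With these, a schedule can round the seed to one of finitely many points and move each point to its own destination. One difficulty remains: every step acts on all minima at once, and different minima may share eigenvalues. We show that if two minima cannot be controlled independently, then a global symmetry maps one to the other.

**Theorem 2.** *Let $L_1,\dots,L_N$ be regular. Learning rules $\Phi_1,\dots,\Phi_N$ are emulable on them if and only if*
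$$\Phi_j\circ h=h\circ\Phi_i\quad\text{almost everywhere}$$
*for all $i,j$ and every symmetry $h$ from $L_i$ to $L_j$. In particular, every learning rule is emulable on a regular rigid objective.*

*If all $L_i$ are $\lambda$-strongly convex, the rates can be confined to $(0,\bar\eta]$, for any fixed $\bar\eta>2/\lambda$.*

The proof is in Appendix B.2. Quadratic objectives show that (R2) cannot simply be dropped, and Section 7.1 shows that $2/\lambda$ cannot be lowered.

### 4.2 Standard ML Models

We verify the hypotheses in two settings.

**(a) Ridge logistic regression.** For labels $y_i=\pm1$, any $\lambda>0$ and $n\ge d$, let
$$L_T(p)=\sum_{i=1}^n\log\bigl(1+e^{-y_i\,x_i\cdot p}\bigr)+\frac\lambda2|p|^2.$$

**(b) Neural networks.** Let $f(x,p)=p_1+\tilde f(x,p_2,\dots,p_d)$ be real-analytic in $(x,p)$, with no $\partial f/\partial p_k$ identically zero. Let $\ell(t,y)$ be either the cross-entropy $\log(1+e^t)-yt$ with $y\in\{0,1\}$, or the squared error $(t-y)^2/2$. For the squared error, assume that some $\partial^2f/\partial p_l^2$ is not identically zero. For any $n\ge1$, let
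$$L_T(p)=\sum_{i=1}^n\ell(f(x_i,p),y_i)+\frac12\sum_{k=1}^d\lambda_k(p_k-\bar p_k)^2,\qquad\lambda_k>0.$$

Setting (b) includes fully connected networks with at least one hidden layer and tanh, sigmoid, softplus or GELU activations. Depth and width are arbitrary, and $d$ may exceed $n$.

**Theorem 3.** *Fix any labels. In setting (a), $L_T$ is regular and rigid for almost all inputs. In setting (b), this holds for almost all inputs and coefficients $(\lambda_k)$, and then for almost every $\bar p$.*

In (b), an arbitrarily small random perturbation of ordinary weight decay therefore suffices, and Bob may draw it himself. Theorems 1–3 together give the following.

**Theorem 4.** *In setting (a) or (b), draw the decoy $T'$ from any distribution under which the inputs have a density (inputs and labels jointly, for the squared error). In (b), draw $(\lambda_k)$ and $\bar p$ independently from densities. Then, with probability one:*

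1. *from almost every seed, every model is reproduced exactly by gradient descent on $T'$ under some schedule;*
2. *every learning rule is reproducibly deniable by $T'$.*

### 4.3 One Schedule for Many Data Sets

The schedule can even be chosen before the training set is selected.

**Corollary 1.** *In setting (a), fix a finite population of labelled records. For almost all values of their inputs, the following holds. Assign an arbitrary learning rule $\Phi_T$ to each $n$-element subset $T$. Then these rules are simultaneously emulable on the objectives $L_T$, with rates at most any fixed $\bar\eta>2/\lambda$.*

So on a generic finite population, every algorithm that maps training sets to parameter vectors is approximated by gradient descent on the logistic loss with one fixed list of rates.

## 5 A Worked Example

The basic step can be checked by hand. Let an objective have the expansion $\frac12(x^2+2y^2+x^2y+xy^2)$ at a minimum, up to terms of order four. Put $\eta_\pm=(3\pm\sqrt5)/2$. Then $(1-\eta_-\alpha)(1-\eta_+\alpha)=-1$ for both eigenvalues $\alpha=1,2$.

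From the seed $(s,0)$, the schedule $(\eta_-,\eta_+,\eta_+,\eta_-)$ produces the following values, to leading order in $s$.

| step | rate | $x/s$ | $y/s^2$ |
|---|---|---|---|
| 0 | | 1 | 0 |
| 1 | 0.382 | 0.618 | −0.191 |
| 2 | 2.618 | −1 | 0.309 |
| 3 | 2.618 | 1.618 | −2.618 |
| 4 | 0.382 | 1 | −1.118 |

The linear effects cancel, and $y$ has changed by $-\frac{\sqrt5}2x^2$. The schedule has written information about one coordinate into the other without knowing either.

## 6 Related Work

Our question comes from Rass et al. [1], who change the loss and obtain a local optimum. Data forging replaces mini-batches in a recorded training run [2], and its limits are studied in [3]. Ordering attacks influence a model through the order of the data [4]. Here the data are random and their order plays no role. The random centre $\bar p$ is a form of the objective perturbation of [5].

Earlier universality results for gradient methods design the architecture, the initialization or the training sequence [6, 7, 8, 9]. In Theorem 2 all of these are given.

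Long steps have been used for acceleration since Young [10]; see [11] for recent developments. Jordan [12] studies reachable sets of linear-algebra iterations with the step parameter as a control, and the quadratic case of Theorem 1 belongs to that line of work. Liang and Montúfar [13] show that large constant rates make the outcome of matrix factorization depend chaotically on the seed. Theorem 2 shows that, on regular objectives, variable rates let one prescribe the dependence on the seed. We know of no earlier characterization of the maps that schedules can approximate.

The closest mathematical work steers many points by one control. Cuchiero, Larsson and Teichmann [14] obtain interpolation of finite sets with five generic vector fields and signed controls. Approximation theorems for controlled flows appear in [15, 16]. We have a single gradient field and positive controls, which in continuous time would only reparametrize one flow. The whole effect comes from discretization. The idea of generating large transformation groups from shears is taken from Andersén–Lempert theory [17] and its algebraic counterpart [18]. Lemma 2 below is the classical linearization of Koenigs and Poincaré.

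## 7 Conclusions

### 7.1 Suspicion by Unusual Schedules

Our results assert existence. We give no bound on the length of the schedules in Theorem 2 or on the precision they need. They also do not resemble common schedules. As in [1], plausibility refers to the distribution of the decoy.

Bob can defend himself by limiting the rates. If $\nabla L$ is $\beta$-Lipschitz and all rates are at most $2/\beta$, the loss never increases, which rules out universality. In setting (a) with small inputs, $\beta$ is arbitrarily close to $\lambda$. Hence the constant $2/\lambda$ in Theorem 2 is best possible.

### 7.2 Accounting for a Published Schedule

Publishing the schedule in advance is not sufficient if Alice designs it and may later name the seed. The following resembles the hidden triggers of deniable encryption [19].

**Corollary 2.** *In the setting of Corollary 1, fix a seed distribution $\mu$, a set $B$ with $\mu(B)>0$, and $R,\varepsilon>0$. There is one schedule such that, for every $T$:*

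1. *the seeds outside $B$, apart from a set of $\mu$-measure below $\varepsilon$, end within $\varepsilon$ of the minimizer of $L_T$;*
2. *for every $p^*$ with $|p^*|\le R$, some seed in $B$ ends within $\varepsilon$ of $p^*$.*

When $\mu(B)$ is small, this schedule passes Bob's random tests as an accurate solver, yet lets Alice explain any bounded model by any training set. An audit must therefore either restrict the rates, or fix them in advance and also control the seed.

Two cases remain open: a continuum of data sets, and networks with exactly isotropic weight decay, where identical or inactive neurons can violate regularity.

## Appendix A. Gradient Descent near Its Minima

Assume (R0) and (R1). A *well* is an objective together with one of its local minima. Its *basin* is the open set of points that the gradient flow $\psi_\tau$ carries to that minimum as $\tau\to\infty$.

We use three standard facts:

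- The basins of an objective cover almost all of $\mathbb R^d$. Indeed, every trajectory converges to a critical point, and the countably many other critical points have stable manifolds of dimension below $d$.
- Each $\psi_\tau$ is a diffeomorphism onto its image, and compact subsets of a basin are attracted uniformly.
- Schedules of many small steps approximate $\psi_\tau$ uniformly on compact sets (Euler's method).

Fix finitely many wells $(L_k,m_k)$. Let $\Lambda_k$ be the set of Hessian eigenvalues at $m_k$, and put $\Lambda=\bigcup_k\Lambda_k$. Let $V_k$ be the parameter space in orthonormal eigencoordinates centred at $m_k$. **We index the coordinates $x_\alpha$ of $V_k$ by the eigenvalues $\alpha\in\Lambda_k$.**

A schedule acts on the disjoint union $V=\bigsqcup_kV_k$, using $L_k$ on the component $V_k$. We identify it with this map, which fixes every origin. For $t\in\mathbb R^\Lambda$, let $D_t$ multiply $x_\alpha$ by $t_\alpha$ in every component that has this coordinate.

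Fix $\bar\eta>2/\min\Lambda$. Except for the large step in Lemma 3, all rates below are at most $\bar\eta$.

**Lemma 1.** *Every $D_t$ is the linear part at the origins of some schedule.*

*Proof.* A schedule with rates $(\theta_\alpha)_{\alpha\in\Lambda}$ has linear part $D_{t(\theta)}$, where
$$t(\theta)_\beta=\prod_{\alpha\in\Lambda}(1-\theta_\alpha\beta).\tag{2}$$
At $\theta_\alpha=1/\alpha$ this vector vanishes, and its Jacobian is diagonal and invertible. So all sufficiently small $t$ occur. Appending $j$ steps of rate $\bar\eta$ multiplies $t_\beta$ by $(1-\bar\eta\beta)^j$. Since $|1-\bar\eta\beta|>1$ for all $\beta$, every $t$ occurs. ∎

Fix schedules $C$ and $E$ with linear parts $\frac12I$ and $2I$.

**Lemma 2.** *On small balls about the origins, the limits*
$$K(x)=\lim_{j\to\infty}2^jC^j(x),\qquad P(x)=\lim_{j\to\infty}E^j(2^{-j}x)$$
*exist uniformly. Both are analytic diffeomorphisms onto their images, of the form $x+O(|x|^2)$.*

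*Proof.* On a small complex ball, $|C(x)|\le0.6|x|$ and $|C(x)-x/2|\le c|x|^2$. Consecutive terms of the first sequence thus differ by at most $2c(0.72)^j|x|^2$. This gives $K$, with $K\circ C=K/2$.

The same argument for the local inverse of $E$ gives a map $\tilde K$. Its inverse $P$ satisfies $E(P(x/2))=P(x)$. Hence $E^j(2^{-j}x)=P(2^j\tilde K(2^{-j}x))\to P(x)$ on a smaller ball. ∎

**Lemma 3.** *Given neighbourhoods of the origins and $R>0$, some schedule $Z$ maps each neighbourhood onto a set containing the ball of radius $R$ in its component. If all objectives are $\lambda$-strongly convex and $\bar\eta>2/\lambda$, then $Z$ need only use the rate $\bar\eta$.*

*Proof.* Using the local inverse of $\nabla L_k$, write $G_\eta(x)=p$ as $x=(\nabla L_k)^{-1}((x-p)/\eta)$. For large $\eta$ and all $|p|\le R$, the right side maps a small closed ball continuously into itself. Brouwer's theorem gives a solution.

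In the strongly convex case, $-G_{\bar\eta}$ is the gradient of an $(\bar\eta\lambda-1)$-strongly convex function. So $G_{\bar\eta}$ is a bijection whose inverse is a contraction fixing the origin. A sufficiently high power of it works. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Take the well whose basin contains $p_0$. For a large integer $\tau$, the point $\psi_\tau(p_0)$ lies in the domain of $K$. Outside a null set of seeds, $K(\psi_\tau(p_0))$ has no zero coordinate. By Euler's method, a schedule reaches a point $x$ such that $z=K(x)$ has no zero coordinate.

Let $F_\theta$ be the $d$-step schedule in (2). The maps $\theta\mapsto2^jF_\theta(C^jx)$ converge locally uniformly to $\theta\mapsto D_{t(\theta)}z$. This limit is a local diffeomorphism at $\theta_\alpha=1/\alpha$, with value $0$ there. By stability of the Brouwer degree, the points $F_\theta(C^jx)$ cover a neighbourhood of the origin for some $j$. One more step, from Lemma 3, reaches $p^*$.

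For quadratic $L$, we have $F_\theta(p_0)=D_{t(\theta)}p_0$ exactly. So the first $d$ steps already cover such a neighbourhood. ∎

### B.2 Proof of Theorem 2

For necessity, take $\mu$ Gaussian and choose schedules converging in probability to the $\Phi_i$. Along a subsequence they converge almost everywhere, and (1) passes to the limit.

For sufficiency, we keep the notation of Appendix A and also assume (R2).

#### Limit maps and shears

A continuous map $\varphi$ from an open subset of $V$ to $V$ is a *limit map* if, for every compact subset of its domain, there are schedules $F_j$ with
$$2^jF_j(2^{-j}x)\to\varphi(x)$$
uniformly on that subset. Limit maps are closed under composition. By a diagonal argument, they are also closed under locally uniform limits.

By Lemma 1, every $D_t$ is a limit map. For small $\eta\ge0$, the map
$$X_\eta=K\circ G_\eta\circ P\tag{3}$$
is a limit map on fixed small balls: take $F_j=C^j\circ G_\eta\circ E^j$.

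Let $e=(\alpha,\beta)$ be an ordered pair of distinct elements of $\Lambda$. Call the component $V_k$ *active* for $e$ if $\alpha,\beta\in\Lambda_k$. In that case put $c_k(\alpha,\beta)=\partial_\alpha\partial_\beta^2L_k(0)$, which is nonzero by (R2).

**Lemma 4.** *For every $t\in\mathbb R$, the map that adds $t\,c_k(\alpha,\beta)\,x_\beta^2$ to $x_\alpha$ on all active components, and changes nothing else, is a limit map.*

*Proof.* On each component write $\nabla L(x)=Hx+q(x)+O(|x|^3)$. Here $q$ is quadratic, with associated symmetric bilinear map $q(\cdot,\cdot)$. The quadratic part of $G_{\eta'}\circ G_\eta$ is
$$-(\eta+\eta')q(x)+\eta\eta'Hq(x)+2\eta\eta'q(x,Hx)-\eta^2\eta'q(Hx).$$
Only the last term is asymmetric in the rates.

Take $0<\eta<\eta'<1/\max\Lambda$. By Lemma 1 there is a schedule $W$, with invertible linear part $D_w$, such that
$$F_1=W\circ G_{\eta'}\circ G_\eta\qquad\text{and}\qquad F_2=W\circ G_\eta\circ G_{\eta'}$$
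both have linear part $-I$. Then $F=F_1\circ F_2$ satisfies
$$F(x)=x+Q(x)+O(|x|^3),\qquad Q(x)=\eta\eta'(\eta'-\eta)\,D_w\,q(Hx).$$
On an active component, the coefficient of $x_\beta^2$ in $Q_\alpha$ is $\kappa\,c_k(\alpha,\beta)$. The factor $\kappa=\frac12\eta\eta'(\eta'-\eta)w_\alpha\beta^2$ is nonzero and independent of $k$.

For $s=2^{-j}$ we have $s^{-1}F(sx)=x+sQ(x)+O(s^2)$ locally uniformly. By convergence of Euler's method, its $2^j$-fold iterate tends to the time-one map of $\dot x=Q(x)$, on the open set where that map exists. So the time-one map is a limit map.

Let $t\neq0$. Conjugate this map by $D_r$, where
$$r_\beta=\rho,\qquad r_\alpha=\kappa\rho^2/t,\qquad r_\gamma=\rho^{3/2}\ \text{ for all other }\gamma.$$
The vector field becomes $D_r^{-1}Q(D_rx)$. Its monomial $x_\gamma x_{\gamma'}$ in coordinate $\gamma''$ is multiplied by $r_\gamma r_{\gamma'}/r_{\gamma''}$. As $\rho\to0$, this factor tends to zero except for $(\gamma,\gamma',\gamma'')=(\beta,\beta,\alpha)$, where it equals $t/\kappa$. The limiting field is complete, so the time-one maps converge locally uniformly to the asserted shear. ∎

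On an active component, define nonzero real numbers $a_k=a_k(e)$ and $b_k=b_k(e)$ by
$$a_k^3=c_k(\alpha,\beta)^2\,c_k(\beta,\alpha),\qquad b_k=a_k^2/c_k(\alpha,\beta).$$
In the coordinates $u=a_kx_\beta$ and $v=b_kx_\alpha$, Lemma 4 provides the shears $v\mapsto v+tu^2$ and $u\mapsto u+tv^2$, with the same $t$ on all active components.

Let $S_{e,g}$ be the map $v\mapsto v+g(u)$ on the active components and the identity elsewhere.

**Lemma 5.** *$S_{e,g}$ is a limit map for every continuous $g$ with $g(0)=0$.*

*Proof.* The functions $g$ for which $S_{e,g}$ is a limit map form a vector space $\mathcal V$. Composition gives sums, and diagonal conjugation gives scalar multiples. This space contains $u^2$ and is closed under locally uniform limits.

Let $g\in\mathcal V$ be a polynomial. Apply, in order,
$$v\mapsto v-rg(u),\qquad u\mapsto u+r^{-3}v^2,\qquad v\mapsto v+rg(u).$$
The result is
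$$u'=u+g(u)^2/r+O(r^{-2}),\qquad v'=v+r\bigl(g(u')-g(u)\bigr).$$
Letting $r\to\infty$ shows $g^2g'\in\mathcal V$.

If $u^m\in\mathcal V$, apply this to $g=u^2+tu^m$ and take the coefficient of $t$. It is $(m+4)u^{m+3}$. Hence $\mathcal V$ contains $u^2\pi(u^3)$ for every polynomial $\pi$. By the Weierstrass theorem, it contains every continuous function that vanishes near $0$. Taking limits completes the proof. ∎

#### Rounding the seed

**Lemma 6.** *Let $\nu$ be a finite measure on $V$ with a density, and let $\delta>0$. There are finitely many disjoint compact cells $U_i$, of diameter below $\delta$, that cover all but $\delta$ of the mass. There are also distinct nonzero points $z_i$, each in the component of $U_i$, with the following property. For every sufficiently small $s>0$, some limit map on $V$ equals $\xi\mapsto z_i+s\xi$ on each $U_i$.*

*Proof.* Choose finitely many short, disjoint compact intervals $I_j\subset\mathbb R\setminus\{0\}$. Choose them so that, outside a set of mass below $\delta$, every $\xi\in V_k$ satisfies $a_k(e)\xi_\beta\in\bigcup_jI_j$ for every pair $e=(\alpha,\beta)$ active on $V_k$.

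A cell is a nonempty set specified by $k$ and by the interval index $j(e)$ for each such pair. Since $d\ge2$, every coordinate is constrained. So the cells are compact and as small as we wish.

Choose real numbers $t_{e,j}$, and assign to each cell the point with coordinates
$$z_\alpha=\sum_{e=(\alpha,\beta),\ \beta\in\Lambda_k\setminus\{\alpha\}}\frac{t_{e,j(e)}}{b_k(e)}.$$
For generic $t_{e,j}$, these points are nonzero and distinct.

Start with the map $\xi\mapsto s\xi$ and process the pairs $e$ one at a time. Inductively, the current map has the form $\xi\mapsto o+s\xi$ on each cell, with an offset $o$ that depends on the cell but not on $s$.

On an active cell, the argument of the next shear lies in $\omega+sI_{j(e)}$, where $\omega=a_k(e)o_\beta$ ranges over a finite set. For small $s$, the intervals $\omega+sI_j$ belonging to distinct $(\omega,j)$ are disjoint and avoid $0$. Choose a continuous $g$ with $g(0)=0$ that equals $t_{e,j}$ on each $\omega+sI_j$. Then $S_{e,g}$ adds $t_{e,j(e)}/b_k(e)$ to $o_\alpha$. After all pairs, the offset is $z$. ∎

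#### Moving finitely many points

Call two wells *equivalent* if a symmetry between their objectives maps one minimum to the other.

**Lemma 7.** *Suppose the wells are pairwise inequivalent. Let $z_1,\dots,z_M$ be distinct nonzero points of $V$, and let $O_i$ be a nonempty open subset of the component of $z_i$. Then some limit map sends every $z_i$ into $O_i$.*

*Proof.* A *configuration* is an $M$-tuple of points in these components. It is *reachable* if it is the image of $(z_i)$ under a limit map.

For a pair $e=(\alpha,\beta)$ and an index $i$ whose component $V_k$ is active, let $u_{e,i}$ be $a_k(e)$ times the $\beta$-coordinate of the $i$-th point. The *tests* are the linear functions $u_{e,i}$, and $u_{e,i}-u_{e,i'}$ for $i\neq i'$. A configuration is *separated* if no test vanishes on it.

In a separated configuration, Lemma 5 lets us change any one coordinate of any one point arbitrarily while fixing everything else. Choose a generic target in $\prod_iO_i$ and replace the coordinates one at a time. All intermediate configurations are then separated. It therefore suffices to reach a separated configuration.

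Among the reachable configurations of distinct nonzero points, choose $z$ with the largest number of nonzero tests. Then $z$ has an open neighbourhood $\mathcal O$ with this property:

> (∗) A test that vanishes at $z$ vanishes at every reachable configuration in $\mathcal O$.

No coordinate of $z$ is zero. Otherwise, a small shear reading a nonzero coordinate of the same point would contradict (∗). Shrink $\mathcal O$ so that no coordinate vanishes anywhere on it.

Suppose a difference test vanishes at $z$. It concerns two points $w\in V_k$ and $w'\in V_l$. By (∗), the relation $w'_\beta=\kappa w_\beta$ holds on all reachable configurations in $\mathcal O$, where $\kappa=a_k(e)/a_l(e)$. We derive a contradiction in three steps.

*Step 1: the two points are linearly related.* If there were some $\gamma\in\Lambda_k\setminus\Lambda_l$, a small shear for $(\beta,\gamma)$ would change $w_\beta$ but not $w'_\beta$. Both spectra have $d$ elements, so $\Lambda_k=\Lambda_l$.

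For each $\gamma\in\Lambda_k\setminus\{\beta\}$, the numbers $a_k(\beta,\gamma)w_\gamma$ and $a_l(\beta,\gamma)w'_\gamma$ must agree. Otherwise, a small $g$ vanishing at exactly one of them would break the relation. Thus $w'=Dw$ on all reachable configurations in $\mathcal O$, for one fixed invertible diagonal matrix $D$.

If $k=l$, then $D=I$, contradicting the distinctness of the points. So $k\ne l$.

*Step 2: the gradient steps are conjugate.* Apply $D_t$ with $t$ near $(1,\dots,1)$, which moves $w$ over an open set. Follow it by $x\mapsto\rho^{-1}X_\eta(\rho x)$, with $X_\eta$ from (3). For small $\rho$ and $\eta$ this map is near the identity, so the configuration stays in $\mathcal O$. Step 1 and analyticity now give, near the origin,
$$K_l\circ G^{L_l}_\eta\circ P_l\circ D=D\circ K_k\circ G^{L_k}_\eta\circ P_k$$
for all small $\eta\ge0$. Subscripts indicate components.

The case $\eta=0$ shows that $h:=P_l\circ D\circ P_k^{-1}$ equals $K_l^{-1}\circ D\circ K_k$. Consequently,
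$$h\bigl(x-\eta\nabla L_k(x)\bigr)=h(x)-\eta\nabla L_l(h(x)).\tag{4}$$

*Step 3: the conjugacy is a symmetry.* Differentiating (4) twice in $\eta$ at $0$ gives
$$h''(x)[\nabla L_k(x),\nabla L_k(x)]=0.$$
Suppose $h$ is not linear, and let $h_m$ be its lowest nonzero homogeneous part of degree $m\ge2$. The terms of degree $m$ give $h_m''(x)[Hx,Hx]=0$. This operator multiplies a monomial $\prod_\gamma x_\gamma^{n_\gamma}$ by
$$\sum_\gamma n_\gamma(n_\gamma-1)\gamma^2+\sum_{\gamma\ne\gamma'}n_\gamma n_{\gamma'}\gamma\gamma',$$
which is positive in degree at least two. So $h_m=0$, a contradiction. Hence $h=D$.

Differentiating (4) once gives $\nabla L_l(Dx)=D\nabla L_k(x)$ near the origin, and therefore everywhere by analyticity. The two wells are equivalent, contrary to the hypothesis. So $z$ is separated. ∎

#### Assembling the schedule

Fix $\mu$ and $\varepsilon$. For each objective, finitely many basins carry all but $\varepsilon/2$ of the mass. Choose one representative from each equivalence class of these wells.

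Symmetries map basins to basins. By (1) and the hypothesis on the learning rules, the approximation error at $h(p)$ is $A$ times the error at $p$, almost everywhere. Transport the finitely many basin measures to the representatives and add them. It then suffices to approximate an arbitrary measurable rule $\Phi$, to any accuracy $\delta$, on the basins of pairwise inequivalent wells. The underlying measure is finite and has a density.

By Lusin's theorem, there is a compact subset $Y$ of these basins that omits mass below $\delta/2$ and on which $\Phi$ is continuous. For large $\tau$, the map $J=K\circ\psi_\tau$ is a diffeomorphism on a neighbourhood of $Y$.

Apply Lemma 6 to the image under $J$ of the measure on $Y$. Choose the cells so that they omit mass below $\delta/2$, and so that $\Phi\circ J^{-1}$ varies by less than $\delta/2$ on each $U_i\cap J(Y)$. Discard cells that miss $J(Y)$, and pick a value $p_i$ of $\Phi\circ J^{-1}$ on each remaining cell.

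Lemma 3 gives a schedule $Z$ and nonempty open sets $O_i$ in the domain of $P$, such that $Z\circ P$ maps $O_i$ to within $\delta/4$ of $p_i$. Lemma 7 gives a limit map sending each $z_i$ into $O_i$. Compose it with the map of Lemma 6 for a sufficiently small $s$. We obtain a limit map $\varphi$ with $\varphi(U_i)\subset O_i$ for all $i$.

Let $F_j$ be schedules realizing $\varphi$ on a compact neighbourhood of the cells. By Lemma 2,
$$Z\circ E^j\circ F_j\circ C^j\circ\psi_\tau\ \longrightarrow\ Z\circ P\circ\varphi\circ J$$
uniformly on the compact set $Y\cap J^{-1}(\bigcup_iU_i)$. There the limit is within $3\delta/4$ of $\Phi$. Fix a large $j$, and then replace $\psi_\tau$ by sufficiently many small gradient steps. This is the required schedule.

In the strongly convex case, $\min\Lambda\ge\lambda$. With the second part of Lemma 3, all rates used are at most $\bar\eta$. ∎

### B.3 Proof of Theorem 3

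**Lemma 8.** *A regular objective with a unique global minimizer is rigid.*

*Proof.* Let $h$ be a symmetry with linear part $A$, and write $H(p)$ for the Hessian. Differentiation gives $H(h(p))A=AH(p)$. Together with its transpose, this shows that $A^\top A$ commutes with every $H(p)$.

Use eigencoordinates at the global minimizer. By (R1), $A^\top A$ is diagonal. It also commutes with $\partial_jH$, whose $(i,j)$ entry is nonzero for $i\ne j$ by (R2). Hence $A^\top A=cI$ with $c>0$.

It follows that $L\circ h=cL+\text{const}$, so $h$ fixes the global minimizer. Then $A$ commutes with the Hessian there and is diagonal. Comparing quadratic terms in $\nabla L(Ax)=A\nabla L(x)$ gives $A_{ii}=A_{jj}^2$ for all $i\ne j$. Thus $A=I$. ∎

Call a pair $(H,\Theta)$, consisting of a symmetric matrix and a symmetric trilinear form, *good* if it satisfies the conditions in (R1) and (R2).

The good pairs are exactly those at which a certain polynomial $\Pi$ does not vanish. To see this, let $\chi$ be the characteristic polynomial of $H$, with roots $\alpha_i$, and put $M_i=\operatorname{adj}(\alpha_iI-H)$. For simple roots, $M_i=\chi'(\alpha_i)u_iu_i^\top$. Contracting two copies of $\Theta$ through $M_i,M_j,M_j$ therefore gives a nonzero multiple of $\Theta[u_i,u_j,u_j]^2$. Multiply these contractions over all $i\ne j$, and multiply by the discriminant of $\chi$. The result is symmetric in the roots, so it is a polynomial $\Pi(H,\Theta)$.

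We repeatedly use that a nonzero analytic function on a connected domain vanishes only on a null set.

#### Setting (a)

Strong convexity gives (R0) and a unique minimizer $m$, which depends analytically on the input matrix $X\in\mathbb R^{n\times d}$. By Lemma 8, it suffices to find one $X$ for which $(\nabla^2L(m),D^3L(m))$ is good.

Absorb the labels into the inputs, put $S=\sum_ix_i$, and replace $X$ by $\rho X$ with $\rho\to0$. The first three derivatives of $\log(1+e^{-t})$ are $-\frac12+O(t)$, $\frac14+O(t^2)$ and $-\frac t8+O(t^3)$. Hence $m=\rho S/(2\lambda)+O(\rho^3)$, and
$$\nabla^2L(m)=\lambda I+\frac{\rho^2}4\bigl(X^\top X+o(1)\bigr),\qquad D^3L(m)=-\frac{\rho^5}{16\lambda}\bigl(\Theta+o(1)\bigr),$$
where $\Theta=\sum_i(x_i\cdot S)\,x_i^{\otimes3}$. Goodness is an open condition, unchanged by nonzero rescaling or by adding multiples of $I$ to the matrix. So it suffices that $(X^\top X,\Theta)$ be good.

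Take $X=U\operatorname{diag}(s)$, where $U$ has orthonormal columns, no zero entry and no zero column sum. Such a $U$ exists because $n\ge d$. Then $X^\top X=\operatorname{diag}(s_j^2)$, and
$$\Theta[e_k,e_l,e_l]=s_ks_l^2\sum_js_j^2\Bigl(\sum_iU_{ij}\Bigr)\Bigl(\sum_iU_{ij}U_{ik}U_{il}^2\Bigr).$$
The coefficient with $j=k$ is nonzero. So a generic $s$ gives a good pair.

#### Setting (b)

Write $R_0(p)=\sum_i\ell(f(x_i,p),y_i)$.

*Step 1: for some inputs and some $p$, the matrix $H=\nabla^2R_0(p)$ has no zero off-diagonal entry, and $\Theta=D^3R_0(p)$ satisfies $\Theta[e_k,e_l,e_l]\ne0$ for some $k\ne l$.*

Take all inputs equal to one $x$. Then $R_0=\phi(f)$, where $\phi(t)=\sum_i\ell(t,y_i)$. Write $f_k=\partial f/\partial p_k$. Choose $x,p_2,\dots,p_d$ so that all $f_k\ne0$, and, for the squared error, so that some $f_{ll}\neq0$. We have
$$\partial_k\partial_lR_0=\phi''(f)f_kf_l+\phi'(f)f_{kl}.$$
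The derivatives of $f$ do not depend on $p_1$. For both losses, $\phi'$ and $\phi''$ are linearly independent functions. So each entry is a nonzero analytic function of $p_1$.

For the cross-entropy, $\partial_l\partial_1^2R_0=\phi'''(f)f_l$ is not identically zero. For the squared error, $\partial_1\partial_l^2R_0=nf_{ll}\ne0$. A generic $p_1$ proves the claim.

*Step 2: $(H+\operatorname{diag}(\lambda_k),\Theta)$ is good for some $(\lambda_k)\in\mathbb R^d$.*

Let $\Omega$ be the open set of vectors whose pairwise distances $|\lambda_k-\lambda_l|$ exceed $M$, with at most one exceptional pair. This set is connected. Each point can be moved into one of the convex chambers where all distances exceed $M$. Neighbouring chambers are joined by moving two adjacent entries past each other while the others stay far away.

For large $M$, the spectrum is simple throughout $\Omega$. Suppose that $\alpha$ were a multiple eigenvalue. Choose $k\ne l$ such that $|\lambda_j-\alpha|>M/2$ for all $j\notin\{k,l\}$. There is a unit eigenvector $v$ with $v_l=0$. Row $j$ of the eigenvalue equation gives $|v_j|\le2\|H\|/M$ for $j\notin\{k,l\}$. Row $l$ then gives $H_{lk}v_k=O(1/M)$, while $|v_k|$ is close to $1$. This contradicts $H_{lk}\ne0$.

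Order the eigenvectors by their eigenvalues. For $i\ne j$, the function $\Theta[u_i,u_j,u_j]^2$ is analytic on $\Omega$. Along a ray to infinity in a suitable chamber, it tends to $\Theta[e_k,e_l,e_l]^2$ for the pair $(k,l)$ from Step 1. So none of these functions vanishes identically, and at some point none of them vanishes.

*Step 3: genericity.*

By Steps 1 and 2,
$$\Pi\bigl(\nabla^2R_0(p)+\operatorname{diag}(\lambda_k),\ D^3R_0(p)\bigr)$$
is a nonzero analytic function of the inputs, the $\lambda_k$ and $p$. For the squared error it is analytic in the labels as well. For almost all inputs and coefficients, its zero set $\mathcal N$ in $p$ is null.

The critical points of $L_T$ are the solutions of $\Psi(p)=\bar p$, where
$$\Psi(p)=p+\operatorname{diag}(\lambda_k)^{-1}\nabla R_0(p).$$
The set $\Psi(\mathcal N)$ is null, and by Sard's theorem so is the set of critical values of $\Psi$. For every other $\bar p$, all critical points are non-degenerate and good. The sublevel sets are compact because $\ell\ge0$. So $L_T$ is regular.

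Finally, the function
$$b\mapsto\max_p\Bigl(b\cdot p-R_0(p)-\tfrac12\sum_k\lambda_kp_k^2\Bigr)$$
is finite and convex, hence differentiable almost everywhere. Every maximizer is a subgradient. Taking $b_k=\lambda_k\bar p_k$ shows that $L_T$ has a unique global minimizer for almost every $\bar p$. Lemma 8 gives rigidity. ∎

### B.4 Proof of Corollary 1

By Theorem 3, for almost all inputs the finitely many $L_T$ are regular and rigid. A symmetry from $L_T$ to $L_{T'}$ would make their Hessians at the minimizers similar, so their traces would agree.

The difference of these traces is analytic in the inputs. For $T\ne T'$ it is not identically zero: give one record in $T\setminus T'$ a nonzero input, and set all other inputs to zero. So for almost all inputs there is no symmetry between different objectives, and Theorem 2 applies. ∎

### B.5 Proof of Corollary 2

Take a finite $\varepsilon/2$-net of the ball of radius $R$. Split $B$ into parts of positive $\mu$-measure, one for each net point. Let $\Phi_T$ equal that net point on the corresponding part, and the minimizer of $L_T$ outside $B$.

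Apply Corollary 1 with an accuracy smaller than $\varepsilon/2$ and smaller than the measure of every part. The first assertion follows directly. For each $T$, every part contains a seed on which the emulation succeeds, which gives the second. ∎
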